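\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem*{spread}{Spread lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\DeclareMathOperator{\size}{size}
\newcommand{\pat}[1]{\mathsf{#1}}

\title{Proving that no strongly fair schedule exists:\\
Branch-and-bound lower bounds for the\\ Young Physicists' Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A schedule of the Young Physicists' Tournament is strongly fair if no team deals with the same problem twice. Cechl\'arov\'a, Cseh, Jank\'o, Kire\v s and Mi\v no described these schedules by a program with binary and continuous variables, which their solver left undecided on most test instances.

We prove that no branching rule makes this program efficient. Let $n$ teams, from schools of at most four teams, draw their problems at random with the weights used in those tests. With probability tending to 1 there is no strongly fair schedule, and every LP-based branch-and-bound proof of this fact has at least $2^{n^{1/3-o(1)}}$ leaves. The bound allows branching on arbitrary integer combinations of the binary variables. On these instances, $O(n)$ further inequalities involving the continuous variables remove the need to branch. This repair does not work in general. For infinitely many $n$ we construct an instance without a strongly fair schedule in which each problem is chosen by at most $3n/10+4$ teams, and on which the repaired program obeys the same lower bound.
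\end{abstract}

\section{Introduction}

In the Young Physicists' Tournament, teams of high school students defend their solutions of research problems in small debates called Fights. In several countries every team fixes three problems beforehand and presents one of them in each of three rounds. \citet{CCJKM} turned the wishes of the organizers into formal conditions on a schedule. Their most demanding condition is strong fairness: no team may deal with a problem twice, in whatever role.

They gave an integer linear program for each degree of fairness. The program for strong fairness performed far worse than the others. It decided none of the real instances from 2018--2020 within 30 minutes, and it left 90 of 100 random instances undecided after five minutes. One might hope that a better branching rule would make it efficient. We show that, as the number $n$ of teams grows, no such rule exists.

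Our first result concerns random instances with the problem weights of their experiments and schools of at most four teams. Almost all of them have no strongly fair schedule, yet every LP-based branch-and-bound proof of infeasibility has
\[
2^{\Omega(n^{1/3}/\log^{5/3}n)}
\]
leaves (Theorem~\ref{t:random}). No complexity assumption is needed. The solver may branch on any integer combination of the binary variables, with coefficients of any size, and it may use every inequality that is valid for the fair schedules. It may also add split cuts in the binary variables, if these are counted along with the leaves.

The obstacle is the formulation. The random instances are infeasible because some problem is chosen by more than $n/3$ teams, and $O(n)$ inequalities involving the continuous variables make this visible to the linear relaxation. Our second result marks the limit of this repair. For infinitely many $n$, strong fairness can be impossible although no problem is chosen by more than $3n/10+4$ teams. On our examples the repaired program obeys the same lower bound (Theorem~\ref{t:balanced}).

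\subsection{Related work}

\paragraph{The tournament}
The model and the program are due to \citet{CCJKM}, who also ask for certificates of unsolvable instances. \citet{Kes} studied the colorings of triples that underlie their results on feasible schedules. We know of no earlier lower bound for any of their programs.

\paragraph{Branch-and-bound}
Exponential lower bounds for branching on single variables go back to \citet{Jer}. General disjunctions are much stronger: on pure integer programs they simulate cutting planes \citep{BFI,BCDJ}. \citet{DT} and \citet{DDM} proved lower bounds for general disjunctions on formulations with exponentially many constraints, and \citet{DS} did so for specially constructed lot-sizing instances. The closest work to ours is that of \citet{GP}. Extending the interpolation method of \citet{Pud}, they turn a branch-and-bound tree into a monotone real circuit. This gives them lower bounds for clique--coloring systems and, following \citet{HP}, for random formulas. The binary search in our Lemma~\ref{l:interpolation} is their idea.

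\paragraph{Monotone circuits}
\citet{Raz} proved that monotone circuits for perfect matching have superpolynomial size. \citet{CGRSS} raised the bound to $2^{N^{1/3-o(1)}}$ for $N$ vertices, by means of a sunflower lemma for matchings. Our Lemmas~\ref{l:sunflower} and~\ref{l:circuit} adapt their proof to our negative inputs and, in the manner of \citet{Pud}, to real-valued gates. We give full proofs because we need these particular versions. Our own contribution is to find the matching problem inside the scheduling program, for typical as well as for balanced instances.

\subsection{Outline}

Section~\ref{s:background} recalls the rules, and Section~\ref{s:notation} defines the program, the proofs that we allow, and the repair. In Section~\ref{s:matchings} we derive the lower bound for every instance that has a certain family of fair schedules. Section~\ref{s:hard} constructs such families.

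\section{Background}\label{s:background}

Each team has a \emph{portfolio} of three problems. In each of three rounds the teams are distributed among rooms of size 3 or 4, and the teams in one room hold a \emph{Fight}. Every team in a Fight presents one problem and \emph{deals with} all the problems presented there. A schedule is \emph{feasible} if each team presents each problem of its portfolio once and the problems within a Fight are distinct. A feasible schedule is
\begin{itemize}
\item \emph{non-cooperative} if no Fight contains two teams from one school;
\item \emph{fair} if no team watches another team present a problem of its own portfolio;
\item \emph{strongly fair} if no team deals with a problem twice.
\end{itemize}
The order of presentations within a Fight is not part of the program, so we ignore it.

The \emph{popularity} $d(p)$ of a problem $p$ is the number of portfolios containing it. In a strongly fair schedule, the $d(p)$ Fights in which $p$ is presented have pairwise disjoint sets of teams. Hence $d(p)\le n/3$. This already decides one of the instances left open by \citet{CCJKM}. In Bratislava 2018, six of the 13 teams chose problem~4, so there was no strongly fair schedule. We shall see that branching cannot reproduce this count efficiently.

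\section{Notation and proofs of infeasibility}\label{s:notation}

An instance consists of $n$ teams partitioned into schools, a portfolio $P(t)$ for each team $t$, and $s$ rooms whose sizes add up to $n$. The list of portfolios is the \emph{profile}. A Fight $F$ is a pair of a round and a room, and $\size(F)$ is the size of that room.

\subsection{The integer program}

For $p\in P(t)$, the binary variable $x_{tFp}$ says that $t$ presents $p$ in $F$. There are $9ns\le 3n^2$ such variables, and we identify a schedule with its vector $x$. We abbreviate
\[
X_{tF}=\sum_{p\in P(t)}x_{tFp},\qquad Z_{Fp}=\sum_{t:\,p\in P(t)}x_{tFp}.
\]
In this notation, the constraints of \citet[Section~5]{CCJKM} for a non-cooperative schedule are
\begin{equation}\label{e:feasible}
\sum_F x_{tFp}=1,\quad \sum_{F\text{ in round }j}X_{tF}=1,\quad \sum_tX_{tF}=\size(F),\quad Z_{Fp}\le1,\quad \sum_{t\in S}X_{tF}\le1,
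\end{equation}
for all values of the free indices and all schools $S$. Strong fairness is expressed with continuous variables $y_{tFp}$, one for each team, Fight and problem:
\begin{equation}\label{e:strong}
y_{tFp}\ge0,\qquad y_{tFp}\ge X_{tF}+Z_{Fp}-1,\qquad \sum_Fy_{tFp}\le1.
\end{equation}
For a real vector $x$, a vector $y$ satisfying \eqref{e:strong} exists if and only if
\begin{equation}\label{e:projected}
\sum_{F\in\mathcal K}(X_{tF}+Z_{Fp}-1)\le1\qquad\text{for all $t$, all $p$ and all sets $\mathcal K$ of Fights.}
\end{equation}
A feasible schedule can violate such an inequality only if $t$ deals with $p$ at least twice.

\subsection{Branch-and-bound trees}

Let $Q$ be the set of points in the convex hull of the non-cooperative fair schedules that satisfy \eqref{e:projected}. An affine function of $x$ is \emph{integral} if its coefficients and its constant term are integers.

\begin{df}
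A \textbf{refutation} is a finite binary tree with the following properties. Each inner node has an integral affine function $g$, and the edges to its two children carry the inequalities $g\le0$ and $1-g\le0$. For each leaf, no point of $Q$ satisfies all the inequalities on the path from the root to that leaf.
\end{df}

The polytope $Q$ lies in the projection onto $x$ of the linear relaxation of \eqref{e:feasible}--\eqref{e:strong}. So every LP-based branch-and-bound tree that proves this program infeasible is a refutation. This remains true if the program is first strengthened by inequalities valid for all non-cooperative fair schedules.

Cuts in the variables $x$ are covered by a standard simulation \citep{BFI,BCDJ}. An inequality $g\le0$, scaled so that $g$ is integral, is a \emph{split cut} at a node if, for some integral $g'$, it holds on both parts $g'\le0$ and $g'\ge1$ of the node's polyhedron. Chv\'atal--Gomory cuts are a special case. Instead of adding the cut, we can branch on $g$ and then close the child $g\ge1$ by branching on $g'$. Each cut thus costs two more leaves.

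\subsection{A repair}

Cuts that involve $y$ are not covered, and they can help. Consider the inequalities
\begin{equation}\label{e:repair}
\sum_ty_{tFp}\ge\size(F)\,Z_{Fp}\qquad\text{for all $F$ and $p$.}
\end{equation}
They hold whenever $x$ is binary and \eqref{e:feasible}--\eqref{e:strong} are satisfied, because $Z_{Fp}=1$ gives $y_{tFp}\ge X_{tF}$. For 17 problems there are at most $17n$ of them.

\begin{obs}\label{o:repair}
If $d(p)>n/3$ for some $p$, then \eqref{e:repair} makes the linear relaxation infeasible. If all rooms have size 3 and $d(p)\le n/3$ for all $p$, then \eqref{e:repair} does not change the projection of the relaxation onto $x$.
\end{obs}

\begin{proof}
We have $\sum_FZ_{Fp}=d(p)$, so summing \eqref{e:repair} over $F$ gives $3d(p)\le n$.

For the second claim, take a point of the relaxation and lower each $y_{tFp}$ to $\max\{0,X_{tF}+Z_{Fp}-1\}$, which is at most $X_{tF}Z_{Fp}$. For fixed $p$, the matrix $(y_{tFp})_{t,F}$ now has row sums at most 1 and column sums at most $3Z_{Fp}$. The column targets $3Z_{Fp}$ add up to $3d(p)\le n$. So the total slack in the rows is at least the total deficit in the columns, and we can raise entries until \eqref{e:repair} holds.
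\end{proof}

\section{Lower bounds via perfect matchings}\label{s:matchings}

The idea is to let two groups of teams move independently. One group walks from $N$ rooms of one round to $N$ rooms of another round along a perfect matching. The other group decides in which of these rooms a certain problem is presented. Strong fairness fails only where the matching joins two such rooms.

Let $U$ and $V$ be disjoint sets of size $N$, and let $b<N$. We identify a bijection $\sigma:U\to V$ with a perfect matching. A \emph{marking} is a set $C\subseteq U\cup V$ with $|C\cap U|=|C\cap V|=b$.

\begin{df}\label{d:shuffle}
An \textbf{$(N,b)$-shuffle} of an instance is a family of non-cooperative fair schedules $x(\sigma,C)$, one for each perfect matching $\sigma$ and marking $C$, together with a set of teams called \textbf{travelers}. Each traveler is attached to a vertex of $U$, and the following conditions hold.
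\begin{enumerate}
\item[(i)] The variables of a traveler attached to $u$ depend only on $\sigma(u)$. The variables of every other team depend only on $C$.
\item[(ii)] The set of problems presented in each Fight depends only on $C$.
\item[(iii)] A team deals with a problem twice only if it is a traveler whose vertex $u$ satisfies $\{u,\sigma(u)\}\subseteq C$.
\end{enumerate}
\end{df}

A non-cooperative strongly fair schedule, taken as a constant family, is a shuffle without travelers. Several $(N,b)$-shuffles on disjoint sets of teams and rooms combine into one, by using the same $\sigma$ and $C$ in all of them.

\begin{thm}\label{t:shuffle}
There is a constant $c>0$ such that the following holds for all sufficiently large $N$. If an instance with at most $N^2$ teams has an $(N,b)$-shuffle with $b\le 11N/12$, then each of its refutations has at least $2^{cN^{1/3}/\log^{5/3}N}$ leaves.
\end{thm}

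The proof passes through circuits. In a \emph{monotone circuit}, every input and every gate takes values in some finite totally ordered set, and every gate is a nondecreasing function of two inputs or earlier gates. The \emph{size} is the number of gates. These are the monotone real circuits of \citet{Pud}.

A bipartite graph on $U\cup V$ is given by $N^2$ Boolean inputs. Let $G_C$ consist of all edges between $U$ and $V$ that have an endpoint outside $C$. A circuit with Boolean output is \emph{separating} if it returns 1 on every perfect matching and 0 on $G_C$ for every marking $C$.

\subsection{From trees to circuits}

\begin{lem}\label{l:interpolation}
If an instance with at most $N^2$ teams has an $(N,b)$-shuffle and a refutation with $L$ leaves, then there is a separating monotone circuit of size $O(N^5)\cdot L^{O(\log N)}$.
\end{lem}

\begin{proof}
Fix a perfect matching $\sigma_0$ and a marking $C_0$. For an affine function $g$, put
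\[
\alpha_g(\sigma)=g(x(\sigma,C_0))-g(x(\sigma_0,C_0)),\qquad \beta_g(C)=g(x(\sigma_0,C)).
\]
By (i), we have $g(x(\sigma,C))=\alpha_g(\sigma)+\beta_g(C)$.

For each node of the tree we build a monotone circuit $f(G,\tau)$. Besides the graph $G$, it has an input $\tau_g$ for each inequality $g\le0$ on the path from the root, ranging over the values of $\alpha_g$. We require that
\begin{align}
f(\sigma,\tau)&=1\quad\text{if $\tau_g\ge\alpha_g(\sigma)$ for all $g$ on the path,}\label{e:yes}\\
f(G_C,\tau)&=0\quad\text{if $\tau_g\le-\beta_g(C)$ for all $g$ on the path.}\label{e:no}
\end{align}
The circuit of the root is then separating.

\medskip\noindent\emph{The inequalities of $Q$.}
Describe $Q$ by \eqref{e:projected} and by inequalities for the convex hull, all written as $g\le0$. For each of them we find a monotone function $\psi_g(G)$, computed by at most $N$ gates, such that
\begin{equation}\label{e:psi}
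\psi_g(\sigma)\ge\alpha_g(\sigma)\quad\text{and}\quad\psi_g(G_C)\le-\beta_g(C)\qquad\text{for all $\sigma$ and $C$.}
\end{equation}
If $g\le0$ holds on the whole shuffle, the constant $\max_\sigma\alpha_g(\sigma)$ will do. Otherwise, by (iii), it is an inequality \eqref{e:projected} of a traveler, attached to some vertex $u$. By (i) and (ii), we can write $\alpha_g(\sigma)=a(\sigma(u))$ for a function $a$ on $V$. Let $\psi_g(G)$ be the largest $a(v)$ with $uv\in G$, or $\min_v a(v)$ if $u$ is isolated. A running maximum computes it, and $\psi_g(\sigma)=\alpha_g(\sigma)$. The vertex $u$ is not isolated in $G_C$, because $b<N$. For each edge $uv$ of $G_C$, condition (iii) gives $a(v)+\beta_g(C)\le0$. This proves \eqref{e:psi}.

\medskip\noindent\emph{Leaves.}
By Helly's theorem and Farkas' lemma, there are at most $3n^2+1$ inequalities, taken from $Q$ and from the path, and multipliers $\lambda_g\ge0$ such that $\sum\lambda_g g$ is the constant function 1. Hence $\sum\lambda_g\alpha_g(\sigma)=0$ and $\sum\lambda_g\beta_g(C)=1$ for all $\sigma$ and $C$. Put $\psi_g=\tau_g$ for the inequalities on the path, and let $f=1$ exactly when $\sum\lambda_g\psi_g\ge0$. This sum is at least 0 in case \eqref{e:yes} and at most $-1$ in case \eqref{e:no}. The size of the circuit is at most some $S_0=O(n^2N)=O(N^5)$.

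\medskip\noindent\emph{Inner nodes.}
Let the children carry $g\le0$ and $1-g\le0$, and let $f_1$ and $f_2$ be their circuits. Exchanging $g$ and $1-g$ if necessary, we may assume that the first child has at most as many leaves below it as the second. Note that $\alpha_{1-g}=-\alpha_g$ and $\beta_{1-g}=1-\beta_g$, and that these functions take integer values.

Let $B=\lceil\log_2(N!+1)\rceil$. List all values of $\alpha_g$, with repetitions, as $a_1\ge\dots\ge a_{2^B-1}$. The indices $i$ with $f_1(G,\tau,a_i)=1$ form an initial segment $\{1,\dots,I\}$. Define
\[
f(G,\tau)=\begin{cases}f_2(G,\tau,-a_I)&\text{if }I\ge1,\\0&\text{if }I=0.\end{cases}
\]
In case \eqref{e:yes}, choose $i$ with $a_i=\alpha_g(\sigma)$. Then $I\ge i$, so $-a_I\ge\alpha_{1-g}(\sigma)$ and $f=1$. In case \eqref{e:no}, suppose that $I\ge1$. Since $f_1(G_C,\tau,a_I)=1$, we have $a_I>-\beta_g(C)$. By integrality, $-a_I\le\beta_g(C)-1=-\beta_{1-g}(C)$, and so $f=0$.

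It remains to compute $I$ by monotone gates. Let $I_k$ be $I$ rounded down to a multiple of $2^{B-k}$. Then $I_0=0$, $I_B=I$ and
\[
I_{k+1}=I_k+\Delta\cdot f_1(G,\tau,a_{I_k+\Delta}),\qquad\text{where }\Delta=2^{B-k-1}.
\]
For this step we use a copy of $f_1$ in which each value $z$ is replaced by the pair $(I_k,z)$. Pairs are ordered lexicographically, and their first entries range over multiples of $2\Delta$. Pairing an input of $G$ or $\tau$ with $I_k$ is a monotone gate, and so is $I_k\mapsto(I_k,a_{I_k+\Delta})$. A gate $\varphi$ of $f_1$, whose value set has least element $\bot$, becomes
\[
\big((i,z),(i',z')\big)\mapsto\begin{cases}(i,\varphi(z,z'))&\text{if }i=i',\\(\max\{i,i'\},\bot)&\text{if }i\ne i'.\end{cases}
\]
This gate is monotone. Indeed, let its arguments grow while $\max\{i,i'\}$ stays the same. If $i\ne i'$ before the change, the second entry of the output was already least. If $i=i'$, then neither of them changes, and the monotonicity of $\varphi$ applies. Finally, the map $(i,z)\mapsto i+\Delta z$ is monotone for $z\in\{0,1\}$, and it yields $I_{k+1}$.

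\medskip\noindent\emph{Size.}
If $f_1$ and $f_2$ have sizes $S_1$ and $S_2$, then $f$ has size at most $S_2+B(3S_1+1)+3\le S_2+7BS_1$. Put $\gamma=\log_2(7B+1)=O(\log N)$. For $L_1\le L_2$, convexity gives $(L_1+L_2)^\gamma-L_2^\gamma\ge(2^\gamma-1)L_1^\gamma=7BL_1^\gamma$. By induction, a node with $L'$ leaves below it has a circuit of size at most $S_0(L')^\gamma$.
\end{proof}

\subsection{Separating circuits are large}

We use the following refinement, due to \citet{Rao} and to Tao, of the main estimate of \citet{ALWZ}. It is stated in this form by \citet[Theorem~3]{BCW}.

\begin{spread}
There is a constant $c_0\ge1$ with the following property. Let $k\ge2$, let $0<\delta,\varepsilon\le1/2$, and let $r\ge c_0\delta^{-1}\ln(k/\varepsilon)$. Consider a family of at least $r^k$ sets of size $k$ such that every nonempty set $Y$ lies in at most $r^{k-|Y|}$ members. Then a random set that contains each element independently with probability $\delta$ includes a member of the family with probability more than $1-\varepsilon$.
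\end{spread}

The statement also holds for $k=1$, since $(1-\delta)^r<e^{-\delta r}\le\varepsilon$.

Let $W$ contain each vertex of $U\cup V$ independently with probability $1/24$, and let $G(W)$ consist of all edges between $U$ and $V$ that meet $W$. A nonempty family $\mathcal A$ of matchings of equal size is an \emph{$\varepsilon$-sunflower with core $K$} if $K$ is a proper subset of each member and
\[
\Pr[A\setminus K\subseteq G(W)\text{ for some }A\in\mathcal A]>1-\varepsilon.
\]

\begin{lem}\label{l:sunflower}
Let $k\ge1$, $0<\varepsilon\le1/2$ and $r\ge24c_0\ln(2k/\varepsilon)$. Every family of at least $(ekr^2)^k$ matchings of size $k$ contains an $\varepsilon$-sunflower.
\end{lem}

\begin{proof}
Label the vertices independently and uniformly with $1,\dots,k$. Call a matching \emph{aligned} if the two ends of each edge have the same label and different edges have different labels. This happens with probability $k!/k^{2k}\ge(ek)^{-k}$. Fix a labeling for which at least $r^{2k}$ members are aligned. An aligned matching is determined by its vertex set.

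Let $Y$ be an inclusion-maximal set of fewer than $2k$ vertices that lies in the vertex sets of at least $r^{2k-|Y|}$ aligned members. It exists because the empty set qualifies. Let $\mathcal A$ consist of the aligned members whose vertex sets contain $Y$. Deleting $Y$ from these vertex sets leaves distinct sets of size $2k-|Y|$. By the maximality of $Y$, they satisfy the hypothesis of the spread lemma with $\delta=1/24$. So $W$ includes one of them with probability more than $1-\varepsilon$.

Let $K$ consist of the pairs of equally labeled vertices of $Y$. It is a proper subset of every $A\in\mathcal A$, and every edge of $A\setminus K$ has an end outside $Y$. Hence $\mathcal A$ is an $\varepsilon$-sunflower with core $K$.
\end{proof}

\begin{lem}\label{l:circuit}
If $b\le11N/12$, then every separating monotone circuit has size $2^{\Omega(N^{1/3}/\log^{2/3}N)}$.
\end{lem}

\begin{proof}
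Let $N$ be large. Put
\[
w=\lfloor c_1N^{1/3}/\ln^{2/3}N\rfloor,\qquad\varepsilon=N^{-6w},\qquad r=24c_0\ln(4w/\varepsilon).
\]
Since $wr^2=O(w^3\ln^2N)$, we can choose the constant $c_1>0$ so that $2ewr^2\le N/8$. Suppose that a separating circuit has fewer than $4^w$ gates.

An \emph{approximator} is a function of the form
\begin{equation}\label{e:approx}
G\mapsto\max\{\theta(A):A\subseteq G\text{ is a matching with }|A|\le w\}.
\end{equation}
Every input of the circuit is such a function. We assign approximators to the gates in order. Let a gate $\varphi$ have arguments with approximators $\tilde f_1$ and $\tilde f_2$, and put $f^*(G)=\varphi(\tilde f_1(G),\tilde f_2(G))$.

Let $\mathcal M$ be the set of matchings with at most $2w$ edges, so $|\mathcal M|\le N^{5w}$. Start with $\theta(A)=f^*(A)$ for $A\in\mathcal M$. As long as some $\varepsilon$-sunflower $\mathcal A\subseteq\mathcal M$ has a core $K$ with $\theta(K)<\min_{A\in\mathcal A}\theta(A)$, choose one for which this minimum is largest, and raise $\theta(K)$ to it. The chosen minima never increase, since a sunflower with a larger minimum would have been eligible one step earlier. So no core is raised twice, and there are at most $|\mathcal M|$ steps. The approximator $\tilde f$ of the gate is \eqref{e:approx} with the final $\theta$.

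\medskip\noindent\emph{Errors on $G(W)$.}
Consider the maximum of $\theta(A)$ over the $A\in\mathcal M$ contained in $G(W)$. At the start it is at most $f^*(G(W))$. A step increases it only if $G(W)$ contains the core but no member of the sunflower, which has probability less than $\varepsilon$. Therefore
\begin{equation}\label{e:negative}
\Pr[\tilde f(G(W))>f^*(G(W))]\le|\mathcal M|\,\varepsilon\le N^{-w}.
\end{equation}

\noindent\emph{Errors on perfect matchings.}
Call $A\in\mathcal M$ \emph{strict} if the final $\theta$ is larger on $A$ than on every proper subset of $A$. No $\varepsilon$-sunflower consists of strict matchings, for otherwise the process would continue. By Lemma~\ref{l:sunflower}, there are at most $(N/8)^k$ strict matchings of size $k\le2w$. A uniformly random perfect matching $\sigma$ contains a given one with probability $(N-k)!/N!\le(2/N)^k$. So it contains a strict matching with more than $w$ edges with probability at most $\sum_{k>w}4^{-k}<4^{-w}$.

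Suppose that $\sigma$ contains no such matching. The union of two matchings that attain the maxima $\tilde f_1(\sigma)$ and $\tilde f_2(\sigma)$ lies in $\mathcal M$ and has $\theta$-value at least $f^*(\sigma)$. Among the members of $\mathcal M$ inside $\sigma$, take an inclusion-minimal maximizer of $\theta$. It is strict, so it has at most $w$ edges. We conclude that
\begin{equation}\label{e:positive}
\Pr[\tilde f(\sigma)<f^*(\sigma)]\le4^{-w}.
\end{equation}

\noindent\emph{The output gate.}
Some $\sigma$ avoids the event in \eqref{e:positive} at every gate. By induction along the circuit, each approximator is then at least the true value of its gate on $\sigma$. So the output gate has a matching $A$ with $|A|\le w$ and $\theta(A)=1$. Its approximator therefore equals 1 on $G(W)$ with probability at least $24^{-w}$.

By the Chernoff bound, $W$ has at most $N/12$ vertices on each side with probability at least $1-2e^{-N/72}$. In that case some marking $C$ avoids $W$, so $G(W)\subseteq G_C$ and the circuit returns 0. If moreover the event in \eqref{e:negative} occurs at no gate, the approximator of the output returns 0 as well. Thus $24^{-w}\le2e^{-N/72}+(4/N)^w$, which is false for large $N$.
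\end{proof}

Comparing the bounds in Lemmas~\ref{l:interpolation} and~\ref{l:circuit} proves Theorem~\ref{t:shuffle}.

\section{Hard profiles}\label{s:hard}

\subsection{Randomly generated profiles}

In the experiments of \citet[Section~6.2]{CCJKM} there are three problems $h_1,h_2,h_3$ of high popularity, six problems $m_1,\dots,m_6$ of medium popularity and eight problems $l_1,\dots,l_8$ of low popularity. They are drawn with weights 4, 2 and 1, respectively. The treatment of repeated draws is not specified there, and we cover two natural choices. Under the distribution $D_1$, a team discards a repeated problem and keeps drawing. Under $D_2$, it discards the whole triple and starts again.

The \emph{pattern} of a triple lists the classes $\pat H$, $\pat M$, $\pat L$ of its problems. Let $\Gamma$ be the group of permutations of the problems that preserve the classes. Its orbits on triples are the patterns, and both distributions are $\Gamma$-invariant and positive on every triple. Three distinct problems with weights $\omega_1,\omega_2,\omega_3$ are drawn in this order with probability $\omega_1\omega_2\omega_3/\big(32(32-\omega_1)(32-\omega_1-\omega_2)\big)$ under $D_1$. Under $D_2$, their set has probability $\omega_1\omega_2\omega_3/4264$. This gives the first two rows of Table~\ref{tab:patterns}, where $\bar h$ is the mean number of high problems in a portfolio.

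\begin{table}[ht]
\centering
\begin{tabular}{|c|ccccccc|c|}
\hline
&$\pat{HHH}$&$\pat{HHM}$&$\pat{HHL}$&$\pat{HMM}$&$\pat{HML}$&$\pat{HLL}$&$\pat{MML}$&$\bar h$\\
\hline
$D_1$&0.0179&0.1492&0.0961&0.1731&0.2677&0.0754&0.1036&1.0604\\
$D_2$&0.0150&0.1351&0.0901&0.1689&0.2702&0.0788&0.1126&1.0131\\
\hline
$D_{\rm sh}$&0&$5/24$&0&$6/24$&$11/24$&0&$2/24$&$9/8$\\
\hline
\end{tabular}
\caption{Probabilities of the patterns that we need. The first two rows are rounded.}\label{tab:patterns}
\end{table}

We will split a typical profile into a shuffle and a part that has a strongly fair schedule. We record a profile as the vector of multiplicities of the $\binom{17}{3}$ triples. Let $D_{\rm sh}$ be the $\Gamma$-invariant distribution in the last row of the table, and let $D_{\rm un}$ be the uniform distribution. In the next three lemmas, all rooms have size 3 and all teams come from different schools.

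\begin{lem}\label{l:gadget}
If $12$ divides $N$, then the profile $4|\Gamma|N\cdot D_{\rm sh}$ has an $(N,11N/12)$-shuffle.
\end{lem}

\begin{proof}
Put $b=11N/12$. We first use $4N$ teams: two travelers for each $u\in U$, and two groups of $N$ teams, called first and second \emph{hosts}. In each group, $b$ fixed hosts will present $h_3$. The portfolio of a team consists of the three problems that it presents below.

\begin{itemize}
\item \emph{Round 1.} Index $N$ rooms by $U$. The travelers attached to $u$ present $m_1$ and $m_2$ in room $u$. One first host joins each of these rooms. The $b$ fixed hosts present $h_3$ in the rooms of $C\cap U$, and the others present $l_1$. In the remaining rooms, the second hosts present $m_3,m_4,m_5$ in fixed triples.
\item \emph{Round 2.} Index $N$ rooms by $V$. The travelers attached to $u$ present $l_3$ and $l_4$ in room $\sigma(u)$. One second host joins each of these rooms. The $b$ fixed hosts present $h_3$ in the rooms of $C\cap V$, and the others present $l_2$. In the remaining rooms, the first hosts present $m_3,m_4,m_5$ in fixed triples.
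\item \emph{Round 3.} All teams present $h_1,h_2,m_6$ in fixed triples. The $4N/3$ presenters of $m_6$ are $N/3$ travelers and $N$ of the $2b$ hosts that presented $h_3$.
\end{itemize}
We assign the hosts to their rooms by a rule that depends only on $C$. Then (i) and (ii) of Definition~\ref{d:shuffle} hold. The only repetition is that the travelers attached to $u$ see $h_3$ twice when $u,\sigma(u)\in C$. This gives (iii), and the schedules are fair because no traveler has $h_3$ in its portfolio.

The patterns $\pat{HHM}$, $\pat{HMM}$, $\pat{HML}$ and $\pat{MML}$ occur $5N/6$, $N$, $11N/6$ and $N/3$ times, respectively. Combining the images of this shuffle under all elements of $\Gamma$ proves the lemma.
\end{proof}

Call a vector \emph{good} if it is a profile with a strongly fair schedule in rooms of size 3. Sums of good vectors are good.

\begin{lem}\label{l:one}
Let $R\ne0$ be a nonnegative, rational, $\Gamma$-invariant vector in which a portfolio has exactly one high problem on average. Then some positive multiple of $R$ is good.
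\end{lem}

\begin{proof}
Scale $R$ so that its entries are even integers. If the teams have $2n_M$ presentations of medium problems and $2n_L$ of low problems, then they have $n_M+n_L$ of high problems. Assign the pattern $\pat{HMM}$ to all medium presentations and to $n_M$ high ones. Assign $\pat{HLL}$ to the rest.

For each team, extend its three problems to three pairwise disjoint triples of the assigned patterns. This takes three high problems, at most six medium ones and at most six low ones, so it is possible. The team will \emph{request} a Fight on each of these triples. Now replace each team by $3|\Gamma|$ teams, applying every element of $\Gamma$ to its problems and triples, and assigning the triples to the rounds in each of the three cyclic orders. The new profile is $3|\Gamma|R$.

Fix a round. A request is a pair $(E,p)$, where $E$ is a triple and $p\in E$ is the problem that the team presents. For $E$ of pattern $\pat{HMM}$, the group $\Gamma$ is transitive on the 45 pairs with $p$ high and on the 90 pairs with $p$ medium. These receive $|\Gamma|n_M$ and $2|\Gamma|n_M$ requests in total. Hence the three pairs $(E,p)$ with a given $E$ are requested equally often. The same holds for $\pat{HLL}$, with 84 and 168 pairs. So the teams can be grouped into Fights that meet all requests, and each team deals with nine different problems.
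\end{proof}

The next lemma absorbs rounding errors and random fluctuations.

\begin{lem}\label{l:absorb}
There is $\delta>0$ such that the following holds for all sufficiently large $\rho$. If $z$ is an integer vector whose coordinate sum is divisible by 3, and $\|z-\rho D_{\rm un}\|_1\le\delta\rho$, then $z$ is good.
\end{lem}

\begin{proof}
Call the profile of three pairwise disjoint portfolios \emph{basic}. It is good, as the three teams can stay in one room. By symmetry, the sum of all basic vectors is $\kappa D_{\rm un}$ for some multiple $\kappa$ of 3. Write $z=\lfloor\rho/\kappa\rfloor\kappa D_{\rm un}+z'$. Then $z'$ is an integer vector with coordinate sum divisible by 3, and $\|z'\|_1\le\delta\rho+\kappa$.

Any two portfolios miss at least 11 of the 17 problems, so the same two further portfolios complete each of them to a basic profile. Thus a difference of two unit vectors is a difference of two basic vectors. Subtract from $z'$ an integer multiple of one basic vector so that the coordinate sum becomes zero. What remains is a sum of at most $\|z'\|_1$ differences of unit vectors. Hence $z'$ is an integer combination of basic vectors with coefficients of absolute value at most $2\|z'\|_1$. For $\delta=1/(4\kappa)$ and large $\rho$, this is at most $\lfloor\rho/\kappa\rfloor$. So $z$ is a sum of basic vectors.
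\end{proof}

\begin{thm}\label{t:random}
Fix a partition of $n$ teams into schools of at most four teams. Let $n\bmod 3$ rooms have size 4 and the others size 3. Draw the portfolios independently from $D\in\{D_1,D_2\}$. With probability $1-e^{-\Omega(n)}$,
\begin{enumerate}
\item[(a)] the instance has no strongly fair schedule, and \eqref{e:repair} makes the linear relaxation infeasible;
\item[(b)] every refutation, and so every LP-based branch-and-bound proof that \eqref{e:feasible}--\eqref{e:strong} is infeasible, has $2^{\Omega(n^{1/3}/\log^{5/3}n)}$ leaves.
\end{enumerate}
\end{thm}

\begin{proof}
Problem $h_1$ lies in a portfolio with probability $\bar h/3>1/3$. So (a) follows from the Chernoff bound and Observation~\ref{o:repair}.

For (b), we first decompose $D$. Table~\ref{tab:patterns} shows that $1<\bar h<17/16$ and $D\ge D_{\rm sh}/2$. Hence every entry of $D-8(\bar h-1)D_{\rm sh}$ is positive. For a small rational $\eta>0$ and $\lambda=8(\bar h-1)+64\eta/17$, we therefore have
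\[
D=\lambda D_{\rm sh}+\eta D_{\rm un}+R
\]
with $R$ positive, rational and $\Gamma$-invariant. The number of high problems in a portfolio, minus one, has mean $1/8$ under $D_{\rm sh}$ and $-8/17$ under $D_{\rm un}$. Its total under $R$ is $\bar h-1-\lambda/8+8\eta/17=0$. So Lemma~\ref{l:one} applies to $R$.

Next, before drawing the portfolios, we split the teams into five \emph{layers}, none of which contains two teams of one school. Four layers get $n_1=3\lfloor n/15\rfloor$ teams, and the fifth gets the remaining $n_5\le n_1+14$. To do so, repeat the word $12345$ exactly $n_5$ times. Delete $n_5-n_1$ occurrences of each of $1,2,3,4$, at positions at least five apart. Any four consecutive letters that remain are distinct. List the teams school by school, and read their layers from this word.

With probability $1-e^{-\Omega(n)}$, the profile of each layer is within $\ell_1$-distance $\delta\eta n/10$ of $(n/5)D$, and each portfolio occurs at least twice in each layer. Assume this. From the fifth layer take $n\bmod3$ quadruples of teams, each with pairwise disjoint portfolios, and let them stay in the rooms of size 4. The number of remaining teams in each layer is divisible by 3.

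Let $N$ be the largest multiple of 12 with $4|\Gamma|N\le\lambda n/5$. From the remaining profile of a layer, subtract $4|\Gamma|N\cdot D_{\rm sh}$ and a good multiple of $R$ at bounded distance from $(n/5)R$. The difference is an integer vector with coordinate sum divisible by 3, at distance at most $\delta\eta n/10+O(1)$ from $(\eta n/5)D_{\rm un}$. By Lemma~\ref{l:absorb}, it is good.

So each layer splits into the shuffle of Lemma~\ref{l:gadget} and parts with strongly fair schedules. Together they form an $(N,11N/12)$-shuffle of the instance. Its schedules are non-cooperative, because every Fight lies within a layer. Since $N=\Theta(n)$, Theorem~\ref{t:shuffle} gives (b).
\end{proof}

\subsection{Balanced profiles}

Theorem~\ref{t:random} suggests adding \eqref{e:repair}, or simply checking the popularities before the solver is started. We now give profiles that pass this test with room to spare and are just as hard.

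\begin{thm}\label{t:balanced}
For each $b\ge2$ there is an instance with $n=240b-72$ teams from different schools, ten problems and rooms of size 3 such that
\begin{enumerate}
\item[(a)] every problem has popularity at most $3n/10+4$;
\item[(b)] there is no strongly fair schedule;
\item[(c)] every LP-based branch-and-bound proof that the repaired program \eqref{e:feasible}, \eqref{e:strong}, \eqref{e:repair} is infeasible, with arbitrary integral disjunctions in $x$, has $2^{\Omega(n^{1/3}/\log^{5/3}n)}$ leaves.
\end{enumerate}
\end{thm}

\begin{proof}
Let $N=2b-1$. There are four \emph{inner} problems, identified with $\mathbb Z_4$, and six \emph{outer} problems $o_j,o'_j$ for $j=1,2,3$. An inner team has three inner problems. An outer team has \emph{type} $o$ or $o'$, and accordingly presents $o_j$ or $o'_j$ in round $j$. We describe the instance together with an $(N,b)$-shuffle.

For each $p\in\mathbb Z_4$ and each cyclic shift $(j_1,j_2,j_3)$ of $(1,2,3)$, we form a \emph{block} of teams and Fights.
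\begin{itemize}
\item Two travelers are attached to each $u\in U$. One is an inner team that presents $p+i$ in round $j_i$ for $i=1,2,3$. The other is an outer team of type $o$. The two stay together. They attend a Fight indexed by $u$ in rounds $j_1$ and $j_3$, and a Fight indexed by $\sigma(u)\in V$ in round $j_2$.
\item There are $b$ first hosts and $b$ second hosts. The first hosts present $p$ in round $j_1$, one in each Fight indexed by $C\cap U$. The second hosts present $p$ in round $j_2$, one in each Fight indexed by $C\cap V$. In each of its other two rounds $j_i$, a host presents $p+i$ in a new Fight of its own.
\end{itemize}
A block has $3N+4b$ Fights. The $2b$ Fights in which a host meets two travelers are full. In the other $3N-2b$ Fights of the travelers we reserve a seat of type $o'$. In the remaining $4b$ Fights we reserve one seat of each type. Every Fight with a reserved seat has exactly one inner problem.

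By symmetry, the twelve blocks together have $4(3N+4b)$ Fights in each round, and we assign these to rooms in a fixed way. For each round and each inner problem, the Fights with that problem have $4b$ reserved seats of type $o$ and $3N+2b$ of type $o'$. For every $q\in\mathbb Z_4$, add $4b$ teams of type $o$ and $3N+2b$ teams of type $o'$. In round $j$ they take the seats of their type in the Fights with inner problem $q+j$. We seat them, and the hosts, by a rule that depends only on $C$.

Conditions (i) and (ii) of Definition~\ref{d:shuffle} hold by construction. An outer problem occurs in one round only. A host deals with each inner problem once, and a team in a reserved seat sees $q+1$, $q+2$ and $q+3$. A traveler attached to $u$ deals with $p+1$, $p+2$ and $p+3$ once each, and it sees $p$ twice only if $u,\sigma(u)\in C$. As $p$ is not in its portfolio, we have a shuffle.

The instance consists of this construction and a second copy in which the types $o$ and $o'$ are exchanged. It has
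\[
s=8(3N+4b)=80b-24\ \text{ rooms}\qquad\text{and}\qquad n_{\rm in}=24(N+2b)=96b-24\ \text{ inner teams.}
\]
Each inner problem has popularity $3n_{\rm in}/4=72b-18$, and each outer problem has popularity $(n-n_{\rm in})/2=72b-24$. Since $3n/10=72b-21.6$, we obtain (a).

Suppose that there is a strongly fair schedule, and let $k_F$ be the number of inner teams in Fight $F$. An inner team presents three of the four inner problems itself. So it watches another inner team at most once in the whole tournament, which gives $\sum_Fk_F(k_F-1)\le n_{\rm in}$. Every integer $k$ satisfies $k(k-1)\ge2(k-1)$. There are $3s$ Fights and $\sum_Fk_F=3n_{\rm in}$, so
\[
n_{\rm in}\ge2(3n_{\rm in}-3s),\qquad\text{that is,}\qquad 5n_{\rm in}\le6s.
\]
But $5n_{\rm in}-6s=24$. This proves (b).

All popularities are at most $n/3$. By Observation~\ref{o:repair}, a tree for the repaired program is also a tree for the original one, and hence a refutation. As $b\le11N/12$ and $N=\Theta(n)$, Theorem~\ref{t:shuffle} gives (c).
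\end{proof}

\section{Conclusion}

We showed that the known program for strongly fair schedules needs branch-and-bound trees of size at least $2^{n^{1/3-o(1)}}$ on almost all profiles drawn from $D_1$ or $D_2$, however one branches on its binary variables. The inequalities \eqref{e:repair} are worth adding in practice, as they settle these profiles, and Bratislava 2018, at the root. They do not help against the balanced profiles of Theorem~\ref{t:balanced}.

Our bounds are asymptotic and their constants are large, so they do not predict running times for a dozen teams. They concern the formulation, not the complexity of the scheduling problem itself. They do not cover pruning by symmetry, changes of variables, or cuts involving $y$ other than \eqref{e:repair} in Theorem~\ref{t:balanced}. We do not know whether some profiles remain hard when arbitrary split cuts in $x$ and $y$ are allowed. There is also a gap between our bound and the $2^{O(n\log n)}$ leaves of complete enumeration.

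Finally, organizers could try to secure strong fairness by limiting the number of teams per problem. Theorem~\ref{t:balanced} shows that no fixed share above $3/10$ is enough, even when all rooms have size 3 and all teams come from different schools. We leave open whether every smaller share is enough in that setting when $n$ is large.

\end{document}
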